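\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\CTLS}{\textup{CTL}$^{\star}$}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\lp}{\circlearrowleft}
\newcommand{\cycE}{\E^{\lp}}
\newcommand{\cycA}{\A^{\lp}}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\AP}{\mathrm{AP}}

\title{Cycle Detection Exhausts the $\mu$-Calculus\\ Alternation Hierarchy over Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
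Cycle-\CTLS{} extends \CTLS{} with quantifiers over the paths that return to their first state infinitely often. Some of its formulas depend on how a system is built. Others depend only on its behaviour, that is, they are invariant under bisimulation. Over arbitrary structures, the latter say nothing beyond \CTLS.

In this paper we prove that, over finite structures, they reach every level of the alternation hierarchy of the modal $\mu$-calculus. For each $n\geq 2$ we give a formula of size $O(n^2)$, without nested cycle quantifiers, that is equivalent over finite structures to a $\Pi_n$ sentence and to no $\Sigma_n$ sentence. Hence no extension of \CTLS{} by finitely many $\mu$-calculus definable modalities captures what cycles say about the behaviour of finite systems.

The proof isolates a syntactic fragment of the $\mu$-calculus whose fixpoints reduce, on finite structures, to reachability and cycle tests. The fragment defines properties of arbitrarily high alternation depth. Yet its model checking takes time linear in the formula and in the structure, as for CTL, and is in \textsc{NLogSpace} for each fixed formula.
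\end{abstract}

\section{Introduction}

\emph{Branching-time temporal logics} specify the behaviour of a system independently of its implementation. Formally, logics such as CTL and \CTLS{} cannot distinguish bisimilar Kripke structures. The usual yardstick for such logics is the \emph{modal $\mu$-calculus}, whose formulas are classified by the number of alternations between least and greatest fixpoints~\cite{EL86,Niw86}. The resulting hierarchy of classes $\Sigma_n$ and $\Pi_n$ is strict~\cite{Bra98,Arn99}. The common specification languages use only its first levels. In particular, all of \CTLS{} lies in $\Sigma_3\cap\Pi_3$~\cite{EL86,Dam94}.

Verification algorithms, on the other hand, do look at the implementation. They search a finite graph for lassos and strongly connected components. Fontaine, Mogavero, Murano, Perelli, and Sorrentino~\cite{FMMPS16} made this ability part of the specification language. Their logic \emph{Cycle-}\CTLS{} has quantifiers $\cycE$ and $\cycA$ ranging over the paths that visit their first state infinitely often. One of their motivations was to express new properties of the behaviour of finite-state systems, such as promptness. They proved that the logic strictly extends \CTLS{} and is incomparable with the $\mu$-calculus. However, the formula they use for the first separation says that there is no cycle at all, so it is false in every finite system. This leaves open how much cycle quantifiers can say about the \emph{behaviour} of a \emph{finite} system. We call a formula \emph{behavioural} if it does not distinguish bisimilar finite structures.

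Earlier results suggest that the answer is ``little''. A Cycle-\CTLS{} formula that is invariant over all structures is equivalent to a \CTLS{} formula, since it can be evaluated on trees, where there are no cycles. Moreover, characterisations of this kind tend to survive the restriction to finite structures (see~\cite{BCY26} for a recent study of such transfers). Rosen~\cite{Ros97} showed this for van Benthem's theorem on first-order logic~\cite{Ben76}. Colcombet, Doumane, and Kuperberg~\cite{CDK25} showed it for the theorem of Janin and Walukiewicz on monadic second-order logic~\cite{JW96}. Canavoi and Otto~\cite{CO17} showed it for first-order logic over the nested equivalence relations of common knowledge. The closest known exception is due to Dawar and Otto~\cite{DO09}. Over finite transitive frames, first-order logic can use cycles to express behavioural properties that are not modal, but all these properties are alternation-free.

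In this paper we prove that the behavioural formulas of Cycle-\CTLS{} exhaust the alternation hierarchy. For every $n\geq2$, one of them is equivalent over finite structures to a $\Pi_n$ sentence, and no $\Sigma_n$ sentence agrees with it on all finite deterministic structures (Theorem~\ref{thm:main}). The formula consists of reachability and next-step modalities followed by unnested cycle tests. It uses $O(n)$ atomic propositions, and a single proposition suffices if determinism is dropped. It follows that no set of modalities of bounded alternation depth generates the behavioural formulas. The same holds for every logic that can express our formulas, such as PDL with the loop operator~\cite{Dan84,BS26} or first-order logic with monadic transitive closure. We also show that the alternation bound of Dawar and Otto has no analogue for frames with nested preorders, even for two-variable formulas, when the number of preorders is unbounded.

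The result has a consequence for the $\mu$-calculus itself. We define a syntactic fragment, the \emph{settled} formulas, that defines properties of arbitrarily high alternation depth and can be model checked in time $O(|\theta|\cdot|\K|)$. For a fixed formula the problem is in \textsc{NLogSpace} (Theorem~\ref{thm:mc}). To our knowledge, no fragment combining unbounded alternation with either of these bounds was known. The alternation-free fragment has linear-time model checking~\cite{CS93}. The efficient fragment $L_2$ of Emerson, Jutla, and Sistla~\cite{EJS01} allows long alternations in its syntax, but it has the expressive power of ECTL$^\star$ and so stays in $\Sigma_3\cap\Pi_3$. Game logic reaches every level, but it does so by expressing parity games~\cite{Ber03}.

The proof has two parts. First, we show that on a finite structure a settled fixpoint is decided inside a single strongly connected component, so that its recursive calls can be replaced by cycle tests. This generalises the lasso criterion for B\"uchi automata and the observation behind~\cite{DO09}, in a form that can be nested. Second, we show that on infinite structures settled formulas simulate parity games. The simulating structure records sets of positions from which a player may resume the game, an idea related to tagged fixpoints~\cite{Win91} and to games with backtracking~\cite{Coq95}. Arnold's diagonal argument~\cite{Arn99} then gives the lower bound, and Rabin's basis theorem brings it back to finite structures. Skrzypczak~\cite{Skr18} used a reduction from parity games in a similar way to show that unambiguous tree languages exhaust the index hierarchy.

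\section{Cycle Quantifiers and Settled Fixpoints}

In this section we recall Cycle-\CTLS{} and the alternation hierarchy, define the settled formulas, and give some examples.

\paragraph{Models}
A \emph{Kripke structure} over a finite set $\AP$ of atomic propositions is a tuple $\K=\langle\AP,W,R,L,w_I\rangle$. Here $W$ is a countable set of worlds, $R\subseteq W\times W$ gives each world at least one successor, $L\colon W\to2^{\AP}$ is a labelling, and $w_I$ is the initial world. The structure is \emph{deterministic} if distinct successors of a world have distinct labels. A \emph{path} is an infinite sequence of worlds that follows $R$. A \emph{cycle} is a path in which the first world occurs infinitely often.

We use some propositions as \emph{actions}, by letting a transition inherit the labels of its target. For $a\in\AP$ we write $w\to_a w'$, and call $w'$ an \emph{$a$-successor} of $w$, if $(w,w')\in R$ and $a\in L(w')$. This is only a notation, and a world may carry several actions or none.

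For $S\subseteq\AP$, a world \emph{$S$-reaches} another if they are related by the reflexive and transitive closure of $\bigcup_{a\in S}\to_a$. An \emph{$S$-component} is a class of mutual $S$-reachability. It is a \emph{bottom} $S$-component if its worlds $S$-reach no world outside it. In a finite structure, every world $S$-reaches a bottom $S$-component.

\paragraph{Syntax and Semantics}
Cycle-\CTLS{}~\cite{FMMPS16} adds to \CTLS{} the state formulas $\cycE\psi$ and $\cycA\psi$, where $\psi$ is a path formula. They hold at $w$ if some cycle, respectively every cycle, starting at $w$ satisfies $\psi$. We write $\K\models\varphi$ if $\varphi$ holds at $w_I$.

\begin{definition}[Behavioural Formulas]
A state formula is \emph{behavioural} if it has the same truth value in any two bisimilar finite Kripke structures.
\end{definition}

We use the following abbreviations, where $S,T\subseteq\AP$, and $a\in T$ in the last one:
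\[
\dia{a}\varphi=\E\X(a\wedge\varphi),\qquad
\dia{S^*}\varphi=\E\bigl((\X{\textstyle\bigvee}S)\U\varphi\bigr),\qquad
\cyc(a,T)=\cycE\bigl(\X a\wedge\X\G{\textstyle\bigvee}T\bigr).
\]
The duals of the first two are written $[a]\varphi$ and $[S^*]\varphi$. Thus $\dia{S^*}\varphi$ holds at the worlds that $S$-reach a world satisfying $\varphi$. We call $\cyc(a,T)$ a \emph{cycle test}.

\begin{lemma}\label{lem:cyc}
A world satisfies $\cyc(a,T)$ iff it has an $a$-successor in its own $T$-component.
\end{lemma}
\begin{proof}
The second world of a witnessing cycle is an $a$-successor of the first and $T$-reaches it. Since $a\in T$, the two lie in one $T$-component. Conversely, if $w\to_a w'$ and $w'$ $T$-reaches $w$, then repeating this closed walk gives a witnessing cycle.
\end{proof}

\paragraph{Fixpoints}
We assume familiarity with the modal $\mu$-calculus~\cite{AN01}. There we read $\dia{a}\theta$ as $\Diamond(a\wedge\theta)$ and $\dia{S^*}\theta$ as $\mu V.\,\theta\vee\Diamond(\bigvee S\wedge V)$, with $V$ fresh. Negations are pushed to the propositions before a formula is classified.

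The class $\Sigma_0=\Pi_0$ consists of the formulas without fixpoints. The class $\Sigma_{n+1}$ is the closure of $\Sigma_n\cup\Pi_n$ under $\mu$ and capture-avoiding substitution, and $\Pi_{n+1}$ is defined likewise with $\nu$~\cite{Niw86}. Negation exchanges $\Sigma_n$ and $\Pi_n$. We put $\Gamma_n=\Sigma_n$ for odd $n$ and $\Gamma_n=\Pi_n$ for even $n$, and we write $\overline{\Gamma}_n$ for the other class of level $n$.

\begin{definition}[Settled Formulas]\label{def:settled}
The \emph{settled formulas} are generated by the grammar
\[
\theta::=p\mid\dia{a}Z\mid\neg\theta\mid\theta\wedge\theta\mid\dia{a}\theta\mid\dia{S^*}\theta\mid\nu Z.\dia{T^*}[S^*]\theta ,
\]
where each variable is bound at most once. A subformula $\dia{a}Z$ is a \emph{call} of $Z$. The last rule is subject to two conditions.
\begin{enumerate}
\item[(i)] $S\subseteq T$, and every call $\dia{a}Z$ in $\theta$ has $a\in T$ and lies under an even number of negations.
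\item[(ii)] If the argument of a modality $\dia{b}$ or $\dia{B^*}$ in $\theta$ contains a call of $Z$, then $b\in S$ or $B\subseteq S$, respectively. This also applies to the modalities that follow inner binders.
\end{enumerate}
The \emph{cycle translation} $\theta^{\lp}$ of a settled sentence $\theta$ is obtained as follows. In every subformula $\nu Z.\dia{T^*}[S^*]\theta'$, erase the binder $\nu Z$ and replace each call $\dia{a}Z$ by $\cyc(a,T)$.
\end{definition}

The translation is a Cycle-\CTLS{} formula without nested cycle quantifiers. Least fixpoints are available by duality. A formula $\mu Z.[T^*]\dia{S^*}\theta$ with calls of the form $[a]Z$ stands for $\neg\nu Z.\dia{T^*}[S^*]\neg\theta'$, where $\theta'$ has $\neg\dia{a}Z$ in place of $[a]Z$. Its translation amounts to erasing $\mu Z$ and replacing $[a]Z$ by $\neg\cyc(a,T)$.

\paragraph{Examples}
Let $T=\{a,b\}$ and $S=\emptyset$, so that $[S^*]$ can be omitted. The settled sentence $\nu Z.\dia{T^*}\dia{a}Z$ says that some path of $T$-transitions takes $a$ infinitely often. Its translation $\dia{T^*}\cyc(a,T)$ is the lasso criterion.

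The sentence $\nu Z.\dia{T^*}(\dia{a}Z\wedge\dia{b}Z)$ says that the $T$-transitions of the unwinding contain a subtree that splits into $a$ and $b$ again and again on every branch. Its translation $\dia{T^*}(\cyc(a,T)\wedge\cyc(b,T))$ asks for one world with two returning transitions.

Condition~(ii) cannot be dropped. The sentence $\nu Z.\dia{T^*}\dia{b}\dia{a}\dia{a}Z$ asks for a path of $T$-transitions with infinitely many factors $baa$. It fails in the three-world structure where the initial world leads to a $b$-world, which leads to an $a$-world with a self-loop. However, $\dia{T^*}\dia{b}\dia{a}\cyc(a,T)$ holds there. The difficulty is that the evaluation changes component on its way to the call. The block $[S^*]$ and condition~(ii) prevent this, because they let us move the whole evaluation into a bottom $S$-component.

\section{Model-Theoretic Properties}

This section has three parts. We first prove that the cycle translation is correct on finite structures. We then show that settled sentences reach every level of the alternation hierarchy. Finally, we draw some consequences.

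\paragraph{Invariance Properties}
The next proposition places the behavioural formulas between \CTLS{} and the $\mu$-calculus. It collects easy consequences of known results, and nothing later depends on it.

\begin{proposition}[General Bounds]\label{prop:bounds}
\leavevmode
\begin{enumerate}
\item A Cycle-\CTLS{} formula that is invariant under bisimulation over all Kripke structures is equivalent to a \CTLS{} formula.
\item Every behavioural formula is equivalent over finite structures to a $\mu$-calculus sentence.
\item No Cycle-\CTLS{} formula is equivalent over finite structures to $\nu Z.\,p\wedge\Box\Box Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
For Item~1, evaluate the formula on the tree unwinding. There every $\cycE\psi$ is false and every $\cycA\psi$ is true.

For Item~2 we use the theorem of~\cite{CDK25}: a property of finite transition systems that is definable in monadic second-order logic (MSO) and invariant under bisimulation is definable in the $\mu$-calculus. We regard our property as false when a deadlock is reachable. It remains to translate state formulas into MSO, by induction. Given $\psi$, take the product of the finite structure with a B\"uchi automaton for $\psi$ that reads the truth values of its maximal state subformulas. Then $\E\psi$ holds at $w$ iff an initial pair over $w$ reaches a nonempty closed walk through an accepting pair. Moreover, $\cycE\psi$ holds iff this closed walk can be chosen to contain a pair over $w$. Reachability in the product is expressible in MSO with one set variable per automaton state.

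Item~3 is the argument of~\cite[Theorem~4]{FMMPS16}, applied to finite structures. Consider a chain labelled $p^k(\neg p)$ followed by a $p$-world with a self-loop. On these structures $\cycE\psi$ is equivalent to $\A\G p\wedge\E\psi$, so every formula reduces to LTL. An LTL formula has the same value on $p^k(\neg p)p^\omega$ for all large $k$~\cite{Wol83}, whereas the given sentence holds iff $k$ is odd.
\end{proof}

We now come to our source of behavioural formulas.

\begin{theorem}[Fixpoint Elimination]\label{thm:elim}
A settled sentence $\theta$ and its translation $\theta^{\lp}$ hold at the same worlds of every finite Kripke structure. In particular, $\theta^{\lp}$ is behavioural.
\end{theorem}
\begin{proof}
Fix a finite structure. We remove the binders one at a time, from the innermost outwards. The starred modalities are treated as primitive, and the cycle tests already introduced are treated as atomic. Removing a binder does not affect conditions~(i) and~(ii) for the remaining ones. So it is enough to consider a formula $\nu Z.\dia{T^*}[S^*]\theta$ with no binder in $\theta$, under an arbitrary valuation of its free variables.

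We identify formulas with their sets of worlds. Let $\theta(X)$ be the value of $\theta$ when $Z$ denotes $X$. By~(i), it is monotone in $X$. Let $\theta^\circ$ be $\theta$ with each call $\dia{a}Z$ replaced by $\cyc(a,T)$. We must prove that the sets
\[
N=\nu Z.\dia{T^*}[S^*]\theta
\qquad\text{and}\qquad
P=\dia{T^*}[S^*]\theta^\circ
\]
are equal. We use the following locality property of a bottom $S$-component $B$ and a set $X$:
\begin{equation}\label{eq:local}
\text{if $\dia{a}X$ and $\cyc(a,T)$ agree on $B$ for all $a\in T$, then $\theta(X)$ and $\theta^\circ$ agree on $B$.}
\end{equation}
It follows by induction on the subformulas of $\theta$. Those without a call of $Z$ are not affected by the replacement, and the calls are covered by the assumption. The Boolean cases are clear. By~(ii), a modality whose argument contains a call of $Z$ inspects, from $B$, only worlds of $B$.

Call a bottom $S$-component $B$ \emph{good} if $B\subseteq\theta^\circ$. Every world of a good component satisfies $[S^*]\theta^\circ$. Conversely, a world satisfying $[S^*]\theta^\circ$ $S$-reaches some bottom $S$-component, and that component is good. Since $S\subseteq T$, the set $P$ consists of the worlds that $T$-reach a good component.

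We first show $P\subseteq N$. Let $B$ be good, and let $C$ be the $T$-component containing it. By Lemma~\ref{lem:cyc}, $\dia{a}C$ and $\cyc(a,T)$ agree on $B$, so $B\subseteq\theta(C)$ by~\eqref{eq:local}. As $C\subseteq P$, monotonicity gives $B\subseteq\theta(P)$, and hence $B\subseteq[S^*]\theta(P)$. Therefore $P\subseteq\dia{T^*}[S^*]\theta(P)$, which implies $P\subseteq N$.

For the converse, let $w\in N$. Consider the $T$-components that meet $N$ and are $T$-reachable from $w$. The structure is finite, so one of them, say $C$, $T$-reaches none of the others. Thus
\begin{equation}\label{eq:last}
\text{every world of $N$ that is $T$-reachable from $C$ belongs to $C$.}
\end{equation}
Since $N=\dia{T^*}[S^*]\theta(N)$, we have $C\subseteq N$, and $C$ $T$-reaches a world satisfying $[S^*]\theta(N)$. This world $S$-reaches a bottom $S$-component $B$, all of whose worlds again satisfy $[S^*]\theta(N)$. So $B\subseteq\theta(N)$ and $B\subseteq N$, and~\eqref{eq:last} gives $B\subseteq C$.

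Now let $a\in T$. By~\eqref{eq:last} and $C\subseteq N$, an $a$-successor of a world of $B$ lies in $N$ iff it lies in $C$. By Lemma~\ref{lem:cyc}, $\dia{a}N$ and $\cyc(a,T)$ therefore agree on $B$. Then~\eqref{eq:local} shows that $B$ is good, and so $w\in P$.
\end{proof}

\paragraph{Expressiveness}
Fix $n\geq2$. We use two propositions $e$ and $h$, and actions $r_j,c_j^0,c_j^1$ for $1\leq j\leq n$. Put
\[
T_0=\emptyset,\qquad S_j=T_{j-1}\cup\{r_j\},\qquad T_j=S_j\cup\{c_j^0,c_j^1\},
\]
so that $S_1\subseteq T_1\subseteq\dots\subseteq S_n\subseteq T_n$. For $2\leq j\leq n$ and $d\in\{0,1\}$, let $\kappa_j^d$ be the call $\dia{c_j^d}Z_j$ if $j$ is even, and $[c_j^d]Z_j$ if $j$ is odd. Define
\begin{align*}
\beta&=h\vee\bigvee_{j=2}^{n}\Bigl(\dia{c_j^0}\top\wedge\bigl((\kappa_j^0\wedge\kappa_j^1)\vee(e\wedge(\kappa_j^0\vee\kappa_j^1))\bigr)\Bigr),\\
\Theta_1&=\dia{T_1^*}[S_1^*]\beta,\\
\Theta_j&=\nu Z_j.\,\dia{T_j^*}[S_j^*][r_j]\Theta_{j-1}\qquad\text{for even $j\leq n$},\\
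\Theta_j&=\mu Z_j.\,[T_j^*]\dia{S_j^*}\dia{r_j}\Theta_{j-1}\qquad\text{for odd $j$ with $3\leq j\leq n$}.
\end{align*}
Let $\Phi_n$ be the sentence $\Theta_n$. It is settled. Indeed, the calls of $Z_j$ use actions of $T_j$. The modalities between the block for $S_j$ and these calls use only $r_j$ and actions of $T_{j-1}$, all of which lie in $S_j$.

Let $\varphi_n=\Phi_n^{\lp}$. This formula has size $O(n^2)$. For instance,
\[
\varphi_3=[T_3^*]\dia{S_3^*}\dia{r_3}\;\dia{T_2^*}[S_2^*][r_2]\;\dia{T_1^*}[S_1^*]\,\beta',
\]
where $\beta'$ is $\beta$ with $\cyc(c_2^d,T_2)$ in place of $\kappa_2^d$ and $\neg\cyc(c_3^d,T_3)$ in place of $\kappa_3^d$.

\begin{theorem}[Unbounded Alternation]\label{thm:main}
For every $n\geq2$, the Cycle-\CTLS{} formula $\varphi_n$ is behavioural, and it is equivalent over all finite Kripke structures to the sentence $\Phi_n\in\Gamma_n$. No sentence of $\overline{\Gamma}_n$ agrees with $\varphi_n$ on all finite deterministic Kripke structures.
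\end{theorem}

Thus one of $\varphi_n$ and $\neg\varphi_n$ defines a property of finite structures in $\Pi_n\setminus\Sigma_n$, and the other defines one in $\Sigma_n\setminus\Pi_n$. In particular, neither property belongs to a lower level. To prove the theorem, we simulate parity games.

A \emph{game tree} is a map $t\colon\{0,1\}^*\to\{\vee,\wedge\}\times\{1,\dots,n\}$. The second component of $t(v)$ is the \emph{priority} of the node $v$. A play starts at the root $\epsilon$. Eve chooses the next child at $\vee$-nodes, and Adam chooses it at $\wedge$-nodes. Eve wins if the greatest priority seen infinitely often is even.

For sets of nodes $Y_1,\dots,Y_n$, define the set $V_0(Y_1,\dots,Y_n)$ as follows. It contains a $\vee$-node of priority $j$ iff some child of that node is in $Y_j$. It contains a $\wedge$-node of priority $j$ iff both children are in $Y_j$. For $1\leq j\leq n$, put
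\[
V_j(Y_{j+1},\dots,Y_n)=\sigma_jY_j.\,V_{j-1}(Y_j,Y_{j+1},\dots,Y_n),
\]
where $\sigma_j$ is $\mu$ for odd $j$ and $\nu$ for even $j$. We rely on three classical facts.
\begin{description}
\item[(F1)] Eve has a winning strategy in $t$ iff $\epsilon\in V_n$~\cite{EJ91,Wal02}.
\item[(F2)] A structure satisfies a sentence of $\Gamma_n$ iff Eve wins the associated evaluation game, which is a parity game with priorities in $\{1,\dots,n\}$~\cite{EJ91,AN01}. Its positions are pairs of a subformula and a world. Each move keeps the world or passes to a successor. The owner, priority, and moves of a position depend only on the subformula and on the label and successors of the world. A player who cannot move loses.
\item[(F3)] Two $\mu$-calculus sentences that agree on all finite deterministic structures agree on all deterministic structures.
\end{description}
Fact~(F3) is an instance of Rabin's basis theorem~\cite{Rab72}, by which every nonempty MSO-definable set of infinite trees of a fixed finite arity contains a regular tree. Indeed, the unwinding of a deterministic structure is a tree with directions in $2^{\AP}$, padded with dummy nodes. The trees of this form on which two sentences differ form an MSO-definable set, and a regular one is the unwinding of a finite deterministic structure.

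We now associate a Kripke structure with each game tree. Intuitively, it stores one finite set of nodes per priority. The actions $c_j^d$ enlarge the $j$-th set. The action $r_j$ moves a pointer around that set and restarts all lower levels from the node pointed to.

\begin{definition}[The Structure of a Game Tree]\label{def:kt}
A \emph{configuration} is a tuple $\gamma=((A_1,v_1),\dots,(A_n,v_n))$, where each $A_j$ is a finite set of nodes and $v_j\in A_j$. We write $A_j(\gamma)$ for its $j$-th set. For a finite set $A$ and $v\in A$, the configuration $\gamma[j:A,v]$ has the pair $(A,v)$ at index $j$, has $(\{v\},v)$ at every index below $j$, and agrees with $\gamma$ above $j$. For a node $u$, let
\[
\gamma\oplus_ju=\gamma[j:A_j\cup\{u\},u].
\]
Fix a linear order of the nodes. A game tree $t$ determines the following transitions and propositions on configurations.
\begin{itemize}
\item For every $j$, there is a transition $\gamma\to_{r_j}\gamma[j:A_j,v]$, where $v$ is the element that cyclically follows $v_j$ in $A_j$.
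\item If $v_1$ has priority $j$, there are transitions $\gamma\to_{c_j^d}\gamma\oplus_j(v_1d)$ for $d\in\{0,1\}$.
\item The proposition $e$ holds at $\gamma$ iff $v_1$ is a $\vee$-node.
\item The proposition $h$ holds at $\gamma$ iff $v_1\in V_0(A_1,\emptyset,\dots,\emptyset)$.
\end{itemize}
The worlds of $\K_t$ are the pairs $(a,\gamma)$ of an action and a configuration. Such a world is labelled by $a$ and by those of $e,h$ that hold at $\gamma$. Its successors are the pairs $(b,\gamma')$ with $\gamma\to_b\gamma'$. The initial world is $(r_1,\gamma_0)$, where all pairs of $\gamma_0$ are $(\{\epsilon\},\epsilon)$.
\end{definition}

The structure $\K_t$ is countable and deterministic, and every world has an $r_1$-successor. Since $\K_t$ is infinite, the next proposition is about $\Phi_n$, not about $\varphi_n$.

\begin{proposition}[Simulation of Parity Games]\label{prop:sim}
For every game tree $t$, we have $\K_t\models\Phi_n$ iff Eve has a winning strategy in $t$.
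\end{proposition}
\begin{proof}
The projection $(a,\gamma)\mapsto\gamma$ is a bisimulation with respect to the relations $\to_b$ and the propositions $e,h$. As $\Phi_n$ mentions actions only in its modalities, we may evaluate it directly on configurations.

Suppose the variable $Z_i$ denotes the set of configurations $X_i$. Put
\[
Y_i(\gamma)=\{u:\gamma\oplus_iu\in X_i\}.
\]
This set depends on $\gamma$ only through $A_i(\gamma)$ and the pairs above index $i$. In particular, transitions with actions in $S_i$ do not change it.

If $v_1$ has priority $i\geq2$, then $h$ fails at $\gamma$, the formula $\dia{c_j^0}\top$ holds only for $j=i$, and $\kappa_i^d$ holds iff $v_1d\in Y_i(\gamma)$. If $v_1$ has priority $1$, then $\beta$ reduces to $h$. In both cases,
\begin{equation}\label{eq:beta}
\gamma\models\beta\quad\text{iff}\quad v_1\in V_0\bigl(A_1,Y_2(\gamma),\dots,Y_n(\gamma)\bigr).
\end{equation}

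We prove the following claim by induction on $j=1,\dots,n$. For every valuation of $Z_{j+1},\dots,Z_n$ and every $\gamma$ whose $j$-th set is a singleton $\{v\}$,
\begin{equation}\label{eq:claim}
\gamma\models\Theta_j\quad\text{iff}\quad v\in V_j\bigl(Y_{j+1}(\gamma),\dots,Y_n(\gamma)\bigr).
\end{equation}
The case $j=n$ and $\gamma=\gamma_0$, together with~(F1), gives the proposition.

Fix $j$, the valuation, and $\gamma$. Let $D$ be the set of configurations that agree with $\gamma$ above index $j$. It is closed under $T_j$-transitions and under $\oplus_j$. For $i>j$, the set $Y_i$ is constant on $D$. Along $T_j$-transitions, the $j$-th set can only grow. Let
\[
f(Y)=V_{j-1}\bigl(Y,Y_{j+1}(\gamma),\dots,Y_n(\gamma)\bigr).
\]
This operator is monotone, and the right-hand side of~\eqref{eq:claim} says that $v\in\sigma_jf$.

\smallskip\noindent\emph{The case $j=1$.}
The action $r_1$ moves the first pointer through all of the first set and changes nothing else. By~\eqref{eq:beta}, a configuration $\delta\in D$ satisfies $[S_1^*]\beta$ iff $A_1(\delta)\subseteq f(A_1(\delta))$. Note also that whether $u\in f(Y)$ depends only on which children of $u$ are in $Y$.

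Suppose $\gamma\models\Theta_1$. Then there is a finite set $A$ with $v\in A$ and $A\subseteq f(A)$. If $A\not\subseteq\mu f$, take a longest node $u\in A\setminus\mu f$. The children of $u$ that lie in $A$ also lie in $\mu f$. Hence $u\in f(A)$ implies $u\in f(\mu f)=\mu f$, a contradiction. So $v\in\mu f$.

Conversely, suppose $v\in\mu f$. Since each node has only two children, $\mu f=\bigcup_{k\in\mathbb N}f^k(\emptyset)$. Call the least $k$ with $u\in f^k(\emptyset)$ the \emph{rank} of $u\in\mu f$. Let $A\subseteq\mu f$ be the least set that contains $v$ and that contains, with each node of priority $1$, all its children of smaller rank. It is finite because ranks decrease.

We have $A\subseteq f(A)$. For nodes of priority $1$, this follows from the definition of rank. For the other nodes, membership in $f(Y)$ does not depend on $Y$. Finally, $\gamma$ $T_1$-reaches a configuration whose first set is $A$: add the nodes of $A\setminus\{v\}$ in order of length, each time moving the pointer to the parent by $r_1$ and then taking the appropriate $c_1^d$. Hence $\gamma\models\Theta_1$.

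\smallskip\noindent\emph{The case $j\geq2$.}
Let $Z_j$ denote $X$, and write $X[\delta]=\{u:\delta\oplus_ju\in X\}$ for the resulting set $Y_j(\delta)$. Let $\delta\in D$. The configurations reached from $\delta$ by a sequence of $S_j$-transitions followed by one $r_j$-transition are exactly those of the form $\delta[j:A_j(\delta),u]$ with $u\in A_j(\delta)$. Such a configuration has $\{u\}$ as its set of index $j-1$, and it has the same sets $Y_j,\dots,Y_n$ as $\delta$. By the induction hypothesis, it satisfies $\Theta_{j-1}$ iff $u\in f(X[\delta])$. Therefore
\begin{align}
\delta\models[S_j^*][r_j]\Theta_{j-1}&\quad\text{iff}\quad A_j(\delta)\subseteq f(X[\delta]),\label{eq:all}\\
\delta\models\dia{S_j^*}\dia{r_j}\Theta_{j-1}&\quad\text{iff}\quad A_j(\delta)\cap f(X[\delta])\neq\emptyset.\label{eq:some}
\end{align}
Let $H$ be the monotone operator on sets of configurations defined by the body of $\Theta_j$, so that $\Theta_j$ denotes $\sigma_jH$.

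Assume first that $j$ is even. By~\eqref{eq:all}, for every $X$ and every $\delta\in D$,
\begin{equation}\label{eq:H}
\delta\in H(X)\quad\text{iff}\quad\text{$\delta$ $T_j$-reaches some $\delta'$ with $A_j(\delta')\subseteq f(X[\delta'])$.}
\end{equation}
We deduce from~\eqref{eq:H} that
\begin{equation}\label{eq:gfp}
D\cap\nu H=\{\delta\in D:A_j(\delta)\subseteq\nu f\}.
\end{equation}
Let $X$ be the set on the right. For $\delta\in X$ we have $X[\delta]=\nu f$, and so $A_j(\delta)\subseteq\nu f=f(X[\delta])$. Taking $\delta'=\delta$ in~\eqref{eq:H} gives $X\subseteq H(X)$, and hence $X\subseteq\nu H$.

For the other inclusion, let $X=\nu H$, and let $U$ be the union of the sets $A_j(\delta)$ for $\delta\in D\cap X$. For every $\delta'\in D$ we have $X[\delta']\subseteq U$, since $u$ belongs to the $j$-th set of $\delta'\oplus_ju$. Given $\delta\in D\cap X$, we have $\delta\in H(X)$, so we can choose $\delta'$ as in~\eqref{eq:H}. Then
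\[
A_j(\delta)\subseteq A_j(\delta')\subseteq f(X[\delta'])\subseteq f(U).
\]
Thus $U\subseteq f(U)$, and so $U\subseteq\nu f$. This proves~\eqref{eq:gfp}, and~\eqref{eq:claim} is its instance for $\gamma$.

Assume now that $j$ is odd. Consider the dual operators $\widetilde H(X)=H(X^c)^c$ and $\widetilde f(Y)=f(Y^c)^c$, where the superscript denotes complement. Since $X^c[\delta]=X[\delta]^c$, equivalence~\eqref{eq:some} shows that~\eqref{eq:H} holds for $\widetilde H$ and $\widetilde f$. Hence so does~\eqref{eq:gfp}, and $\gamma\in\nu\widetilde H$ iff $v\in\nu\widetilde f$. These two sets are the complements of $\mu H$ and $\mu f$, which gives~\eqref{eq:claim}.
\end{proof}

The last ingredient is Arnold's diagonal argument~\cite{Arn99}, which we reproduce in the form we need. Consider a map that assigns to every game tree $t$ a finitely branching Kripke structure $\M_t$ over a fixed set of propositions, together with an ordered list of the successors of each world. Call the map \emph{causal} if two conditions hold. First, the initial world does not depend on $t$. Second, for every $k$, the labels and successor lists of the worlds reachable in at most $k$ steps depend only on the values of $t$ at nodes of length at most $k$.

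\begin{lemma}[Diagonalisation]\label{lem:diag}
Let $t\mapsto\M_t$ be causal. There is no sentence $\Psi\in\overline{\Gamma}_n$ such that, for all $t$, we have $\M_t\models\Psi$ iff Eve has a winning strategy in $t$.
\end{lemma}
\begin{proof}
Suppose there is one. Then $\neg\Psi\in\Gamma_n$. Unfold the evaluation game of $\neg\Psi$ on $\M_t$, given by~(F2), into a game tree as follows. A position with $m\geq1$ moves becomes a chain of $m$ nodes, all with the owner and priority of that position. For $i<m$, the $i$-th node offers a choice between the $i$-th move and the next node. The last node offers the $m$-th move twice. A position without moves becomes a tree labelled everywhere by $(\vee,1)$ if Eve is stuck, and by $(\vee,2)$ if Adam is stuck.

Let $g(t)$ consist of two copies of this game tree below a root labelled $(\vee,1)$. Eve has a winning strategy in $g(t)$ iff $\M_t\models\neg\Psi$, that is, iff she has none in $t$. So $g(t)\neq t$ for all $t$.

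On the other hand, the root label of $g(t)$ is fixed. A node of length $k+1$ of $g(t)$ is reached after at most $k$ moves of the evaluation game. By causality, its label depends only on the values of $t$ at nodes of length at most $k$. Hence a tree $t$ with $g(t)=t$ can be defined by recursion on the length of nodes, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:elim}, $\varphi_n$ is behavioural and equivalent to $\Phi_n$ over finite structures.

Each starred modality is a formula of $\Sigma_1\cup\Pi_1$ into which its argument is substituted. So all classes of level at least $2$ are closed under these modalities, and $\Theta_1\in\Gamma_2$. For $j\geq2$, the class $\Gamma_j$ contains $\Gamma_{j-1}$ and is closed under $\sigma_j$. By induction, $\Theta_j\in\Gamma_j$ for all $j\geq2$. In particular, $\Phi_n\in\Gamma_n$.

Suppose that $\Psi\in\overline{\Gamma}_n$ agrees with $\varphi_n$, and thus with $\Phi_n$, on all finite deterministic structures. We may replace by false any proposition of $\Psi$ that does not occur in $\Phi_n$. By~(F3), $\Psi$ agrees with $\Phi_n$ on every $\K_t$. By Proposition~\ref{prop:sim}, $\K_t\models\Psi$ iff Eve has a winning strategy in $t$.

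List the successors in $\K_t$ according to a fixed order of the actions. A configuration reached from $\gamma_0$ in at most $k$ steps contains only nodes of length at most $k$. Its propositions and transitions depend on $t$ only through $t(v_1)$. So $t\mapsto\K_t$ is causal, contradicting Lemma~\ref{lem:diag}.
\end{proof}

\paragraph{Consequences}
We first show that the growing number of propositions is not responsible for the result.

\begin{corollary}[One Proposition]\label{cor:one}
For every $n\geq2$ there is a behavioural formula with a single atomic proposition that is equivalent over finite Kripke structures to a sentence of $\Gamma_n$ and to no sentence of $\overline{\Gamma}_n$.
\end{corollary}
\begin{proof}
Let $q_1,\dots,q_m$ be the propositions of $\varphi_n$. Put $\zeta_0=\E\X p$ and, for $i\geq1$, $\zeta_i=\E\X(\neg p\wedge\zeta_{i-1})$. Obtain $\varphi_n'$ and $\Phi_n'$ by substituting $p\wedge\zeta_i$ for each $q_i$. These are modal formulas, so $\Phi_n'\in\Gamma_n$. Given a finite structure over $\{p\}$, relabel it so that $q_i$ holds where $p\wedge\zeta_i$ did. Theorem~\ref{thm:elim}, applied to the relabelled structure, shows that $\varphi_n'$ and $\Phi_n'$ agree on the original one.

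For the lower bound, build $\K_t'$ from $\K_t$ as follows. Label every world by $p$. Whenever a world carried $q_i$, attach to it a fresh chain of $i$ worlds without $p$, leading to a fresh $p$-world with a self-loop. Then $p\wedge\zeta_i$ holds exactly at the old worlds that carried $q_i$. No action leads to a new world, so $\K_t'\models\Phi_n'$ iff $\K_t\models\Phi_n$. The map $t\mapsto\K_t'$ is causal if the new successors are listed last, in order of $i$. By the finite-model property of the $\mu$-calculus~\cite{Koz88}, a sentence that agrees with $\Phi_n'$ on all finite structures agrees with it on every $\K_t'$. Proposition~\ref{prop:sim} and Lemma~\ref{lem:diag} show that such a sentence is not in $\overline{\Gamma}_n$.
\end{proof}

A \emph{modality} is a $\mu$-calculus sentence whose propositions are regarded as argument places. The logic \emph{generated} by a set of modalities is obtained from the atomic propositions by Boolean connectives and applications of these modalities.

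\begin{corollary}[No Finite Basis]\label{cor:basis}
For every $k\geq1$, the logic generated by all modalities in $\Sigma_k\cup\Pi_k$ fails to express, over finite structures, some behavioural formula of Cycle-\CTLS. In particular, so does every extension of \CTLS{} by finitely many modalities.
\end{corollary}
\begin{proof}
The class $\Sigma_{k+1}\cap\Pi_{k+1}$ contains the given modalities and is closed under negation and substitution. So it contains the generated logic. By Theorem~\ref{thm:main}, it has no sentence equivalent to $\varphi_{k+1}$ over finite structures. For the last statement, choose $k\geq3$ large enough to cover the added modalities.
\end{proof}

The formula $\varphi_n$ also belongs to PDL with the loop operator, where $\cyc(a,T)$ is $\mathsf{loop}(a;T^*)$. It can likewise be written in first-order logic with monadic transitive closure. Thus Theorem~\ref{thm:main} and both corollaries hold for these logics too. If the reachability relations are part of the frame, plain first-order logic suffices.

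To state this, let $\mathcal C_n$ be the following class of relational structures. They have unary predicates $e$ and $h$, a binary relation $E_a$ for each action $a$, and a preorder $Q_S$ for each $S\in\{S_1,T_1,\dots,S_n,T_n\}$. They satisfy $E_a\subseteq Q_S$ whenever $a\in S$, and $Q_S\subseteq Q_{S'}$ whenever $S\subseteq S'$. Bisimulations and the $\mu$-calculus over $\mathcal C_n$ refer to all these relations. The class is elementary, so van Benthem's theorem holds over it: a first-order formula that is invariant over all its members is equivalent there to a modal formula without fixpoints (see~\cite{DO09}). The finite members behave very differently.

\begin{corollary}[Nested Preorders]\label{cor:fo}
For every $n\geq3$ there is a two-variable first-order formula that is invariant under bisimulation over the finite members of $\mathcal C_n$, and is equivalent over them to no $\mu$-calculus sentence of $\Sigma_{n-3}\cup\Pi_{n-3}$.
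\end{corollary}
\begin{proof}
Read $\dia{a}$ and $\dia{S^*}$ as the diamonds of $E_a$ and $Q_S$, and read $\cyc(a,T)$ as $\exists y\,(E_a(x,y)\wedge Q_T(y,x))$. The standard translation then turns $\varphi_n$ into a two-variable formula $\chi(x)$. The proof of Theorem~\ref{thm:elim} uses only finiteness, Lemma~\ref{lem:cyc}, and the fact that the reachability relations are preorders satisfying the above inclusions. Under the present reading, Lemma~\ref{lem:cyc} holds by definition. So $\chi$ is equivalent to $\Phi_n$ over the finite members of $\mathcal C_n$, and it is invariant over them.

Every finite Kripke structure yields a member of $\mathcal C_n$, with $\to_a$ as $E_a$ and $S$-reachability as $Q_S$. On this member, $\chi$ has the same value as $\varphi_n$. Replacing the modalities of each $Q_S$ by the fixpoint formulas $\dia{S^*}$ and $[S^*]$ maps $\Sigma_0$ into $\Sigma_2\cap\Pi_2$. By induction on $k$, it maps $\Sigma_k$ into $\Sigma_{k+2}$ and $\Pi_k$ into $\Pi_{k+2}$. A sentence of $\Sigma_{n-3}\cup\Pi_{n-3}$ equivalent to $\chi$ would thus give a sentence of $\Sigma_{n-1}\cup\Pi_{n-1}\subseteq\overline{\Gamma}_n$ equivalent to $\varphi_n$ over finite structures. This contradicts Theorem~\ref{thm:main}.
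\end{proof}

\section{Model Checking}

In this section we use the cycle translation as an algorithm. Evaluating a $\mu$-calculus formula by fixpoint iteration takes time exponential in its alternation depth~\cite{EL86}. For settled formulas, each iteration can be replaced by one decomposition into strongly connected components. We put $|\K|=|W|+|R|$ and assume that a label can be looked up in constant time. The size $|\theta|$ of a settled formula counts the elements of its action sets.

\begin{theorem}[Model Checking]\label{thm:mc}
The worlds of a finite Kripke structure $\K$ that satisfy a settled sentence $\theta$ can be computed in time $O(|\theta|\cdot|\K|)$. For each fixed $\theta$, the model-checking problem is in \textup{\textsc{NLogSpace}}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:elim}, it is enough to evaluate $\theta^{\lp}$, which we do on the syntax tree of $\theta$. For each action set $S$ occurring in $\theta$, mark the worlds that satisfy $\bigvee S$, in time $O((|S|+1)\cdot|W|)$. For each binder $\nu Z.\dia{T^*}$, compute the $T$-components in time $O(|\K|)$~\cite{Tar72}. By Lemma~\ref{lem:cyc}, the cycle test that replaces a call of $Z$ is then evaluated by one scan of the transitions.

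The rest of the formula is evaluated bottom-up. A Boolean connective or a modality $\dia{a}$ needs one scan, and a modality $\dia{S^*}$ needs one backward search. This gives the time bound.

For fixed $\theta$, Lemma~\ref{lem:cyc} makes $\theta^{\lp}$ a fixed first-order formula over the labels, the transitions, and finitely many reachability relations. Such a formula can be evaluated in \textsc{NLogSpace}, because this class is closed under complement~\cite{Imm88,Sze88}.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives a statement that does not mention cycles.

\begin{corollary}
For every $n\geq2$ there is a $\mu$-calculus sentence in $\Pi_n$, equivalent to no sentence in $\Sigma_n$, whose model-checking problem over finite structures is solvable in time $O(n^2\cdot|\K|)$ and belongs to \textup{\textsc{NLogSpace}}.
\end{corollary}

By contrast, $\Sigma_1$ already contains alternating reachability, which is \textsc{PTime}-complete. So, unless \textsc{NLogSpace} equals \textsc{PTime}, every level of the hierarchy contains new properties that are strictly easier to check than some property of the first level.

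\section{Discussion}

We have shown that what cycle quantifiers say about behaviour depends sharply on the class of models. Over all structures, the invariant formulas of Cycle-\CTLS{} are those of \CTLS. Over finite structures, they form a proper fragment of the $\mu$-calculus that is contained in no level of the alternation hierarchy. The reason is that in a finite system a recursion must eventually stay within one component, and a cycle test can tell whether a transition stays there. Nested components then do the work of nested fixpoints.

We have not given a syntax for all behavioural formulas, and we do not claim that the settled formulas, even together with \CTLS, provide one. Corollary~\ref{cor:basis} shows that such a syntax cannot be generated by modalities of bounded alternation depth.

Two features of our witnesses suggest further questions. First, for $n\geq3$ the formula $\varphi_n$ uses cycle tests both positively and negatively. We do not know whether the behavioural formulas of the existential-cycle fragment of~\cite{FMMPS16}, where $\cycE$ occurs only positively, have bounded alternation depth. Second, the cycle tests of $\varphi_n$ refer to $n-1$ different decompositions into components. We do not know whether a bound on the number of decompositions implies a bound on the alternation depth.

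\end{document}
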